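\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pb}{\pi_{\mathrm b}}

\begin{document}

\title{\uppercase{Removing Attrition Bias by Randomization: Group Adaptive Designs That Balance the Completers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the chance of a missing response depends on both covariates and treatment, a trial that is balanced at entry is unbalanced at analysis. This paper shows that the resulting bias can be removed by the randomization itself. We propose a group adaptive design that uses only delayed information on who has responded, and needs no correct model for the missingness. Suppose that there are $n$ patients and $p\le n/\log^5 n$ covariate features, and that up to $D$ patients are still in follow-up at each assignment. The mean squared imbalance among the completers is then $O(D+p\log^4n)$ in every direction, and no design has smaller order than $D+p$. This holds up to an explicit critical value of $D/n$, beyond which every design has worst-case order $n^2$. For $d$ continuous covariates, with response and missingness of H\"older smoothness $\alpha$ and $\beta$, a single update makes the unadjusted difference in means $\sqrt n$-consistent for the average effect among completers whenever $\alpha+\beta>d/2$. When $\alpha+\beta<d/2$, no design and no estimator attains this rate.
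\end{abstract}

\section{Preliminaries}

Randomization makes the arms of a clinical trial comparable at entry. The treatments, however, are compared on the patients whose responses are obtained, whom we call completers. If frail patients tend to leave one arm, the completers of the two arms are no longer comparable, and the difference in their mean responses has a bias that does not shrink with the sample size.

Adaptive balancing goes back to Efron \cite{efron}, and Taves \cite{taves} and Pocock and Simon \cite{ps} extended it to covariates. Ma et al.\ \cite{mlzh} treated general covariate features, and Fang and Ma \cite{fm} studied unequal allocation. These procedures balance the randomized patients. Among response-adaptive designs, Hu, Zhang and He \cite{hzh} introduced the efficient randomized-adaptive design (ERADE). Zhai et al.\ \cite{zhai} and Zhang and Zhang \cite{zz} adapted the doubly adaptive biased coin design and ERADE, respectively, to group enrollment with delayed and missing responses. In \cite{zz} the missing rate depends on the treatment alone. That paper closes by asking how a group design should balance covariates, use them to predict missing responses, and update its allocation while responses are delayed.

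Covariate-dependent missingness is usually left to the analysis, following Robins, Rotnitzky and Zhao \cite{rrz}. Donald and Newey \cite{dn} showed that the bias of series adjustment is a product of two approximation errors, and Robins et al.\ \cite{rtlv} found the smoothness that is necessary for $\sqrt n$-consistency with independent data. Bai et al.\ \cite{bhlt} and He{\ss} and Schmidt \cite{hs} studied the analysis of paired experiments after attrition. On the design side, replacing dropouts and enlarging an arm with expected losses are old practical devices. Responsive surveys steer fieldwork towards a balanced set of respondents \cite{gh,sarndal}. Ma, Wang and Wei \cite{mww} used estimated delay distributions to reduce the variance of an adjusted estimator. We know of no earlier design that is proved to remove the bias of the unadjusted comparison under an unknown and unrestricted dependence on covariates. Plugging estimated missing rates into the allocation does not suffice in general, because their nonparametric estimation error passes into the bias.

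In this paper, we propose the group completer-balancing design (Group CBD), which answers the questions of \cite{zz} for a fixed target proportion. We determine the smallest attainable imbalance among completers up to a logarithmic factor, and the exact fraction of the trial that the delay may occupy. We also show that, apart from one boundary case, the design alone gives $\sqrt n$-consistency over every H\"older model in which any design and any analysis can give it.

Section 2 describes the design and its asymptotic properties. Section 3 applies them to discrete and continuous covariates, and Section 4 concludes. All proofs are in the appendix.

\section{Group CBD with Delayed and Missing Responses}

\subsection{Framework}

A trial of two treatments enrolls $n$ patients. Patient $i$ has covariates $Z_i$ and potential responses $\xi_{i,1},\xi_{i,2}$. Let $R_{i,k}=1$ if the response under treatment $k$ would be obtained within the follow-up window of the protocol, and $R_{i,k}=0$ otherwise. Let $X_i=1$ if the patient receives treatment 1 and $X_i=0$ otherwise. We write $R_i$ and $\xi_i$ for the status and the response under the assigned treatment.

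\begin{assumption}
The vectors $(Z_i,R_{i,1},R_{i,2},\xi_{i,1},\xi_{i,2})$ are independent and identically distributed. For a known $q_0\in(0,1)$,
$$q_k(z):=\Prob(R_{i,k}=1\mid Z_i=z)\ge q_0,\qquad k=1,2.$$
\end{assumption}

The functions $q_k$ are otherwise arbitrary and unknown, and the status may depend on the response. Patients enter in groups, on a calendar that is independent of their data and on which we condition.

\begin{assumption}
For a known integer $D\ge0$, called the backlog, the statuses of patients $1,\dots,i-D-1$ are available when patient $i$ is randomized.
\end{assumption}

If the follow-up window spans $w$ recruitment periods, $D$ can be taken to be the largest total size of $w$ consecutive groups. For fixed $w$, the group-size assumption of \cite{zz} gives $D=o(\sqrt n)$. Here $D$ may be proportional to $n$.

Fix a target proportion $\nu\in(0,1)$. The imbalance of a function $f$ among the completers is
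$$S(f)=\sum_{i=1}^nW_if(Z_i),\qquad W_i=R_i(X_i-\nu).$$
If patient $i$ receives treatment 1 with probability $\pi_i(Z_i)$, then the mean of $W_i$ given the past and $Z_i=z$ is $Q(z)\{\pi_i(z)-\pi^\circ(z)\}$, where
$$Q=(1-\nu)q_1+\nu q_2\in[q_0,1],\qquad \pi^\circ=\nu q_2/Q .$$
The unknown rule $\pi^\circ$ lies between $\underline\pi=\nu q_0/(1-\nu+\nu q_0)$ and $\overline\pi=\nu/\{\nu+(1-\nu)q_0\}$. Define
$$\theta^*=1-(\overline\pi-\underline\pi),\qquad \pb=\underline\pi/\theta^* .$$
For $\nu=1/2$ these are $\theta^*=2q_0/(1+q_0)$ and $\pb=1/2$.

The investigator chooses $K\ge1$ strata and a feature vector $\phi(z)\in\mathbb R^{p_0}$ whose first coordinate is a nonzero constant. Put $p=Kp_0$. Let $\Phi(z)\in\mathbb R^p$ consist of $K$ blocks, with $\phi(z)$ in the block of the stratum of $z$ and zeros elsewhere, and let $\Phi_i=\Phi(Z_i)$. The functions to be balanced form the space $V=\{v'\Phi:v\in\mathbb R^p\}$. We write $|\cdot|$ for the Euclidean norm and $|v|_*=\max_l|v_l|$ for the largest norm of a block.

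Fix $\theta<\theta^*$ with $D\le\theta n$, and set
$$\eta=(\theta^*-\theta)/6,\qquad \epsilon=\eta\min(\pb,1-\pb),\qquad L=\lceil\log^2n\rceil .$$
Let $[x]_\epsilon$ be the point of $[\epsilon,1-\epsilon]$ nearest to $x$. The allocation rule is changed $J$ times. The $j$th change takes effect after patient $t_j$, when $r_j=n-t_j$ patients remain. Take $m_1=L\lfloor\eta n/L\rfloor$ and $t_1=D+3m_1$, and for $j\ge2$ take
$$r_j=\max\bigl\{D,\lceil(r_{j-1}p)^{1/2}\log^2n\rceil\bigr\},\qquad m_j=L\lfloor\eta r_j/L\rfloor .$$
Any $J\ge1$ with $r_j\le r_{j-1}/2$ for $2\le j\le J$ is allowed. Put $t_{J+1}=n$ and $a_j=t_j-D-2m_j$.

For a set $I$ of patients with known status and a function $h$, define
$$\omega_i=R_i\Bigl\{\frac{(1-\nu)X_i}{\pi_i(Z_i)}+\frac{\nu(1-X_i)}{1-\pi_i(Z_i)}\Bigr\},$$
$$\widehat g_I(h)=\frac K{|I|}\sum_{i\in I}\omega_i\{h(Z_i)-1+X_i\}\Phi_i,\qquad
\widehat H_I=\frac K{|I|}\sum_{i\in I}\omega_i\Phi_i\Phi_i' .$$
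Given the past and $Z_i$, the means of $\omega_i$ and $\omega_i(1-X_i)$ are $Q$ and $Q\pi^\circ$. So these statistics are unbiased for
$$g(h)=K\E[Q(h-\pi^\circ)\Phi],\qquad H=K\E[Q\Phi\Phi'] .$$
Here and below, such expectations integrate over a new covariate $Z$ with $h$ held fixed. The design keeps a plan $h_{j,i}$, which is the rule intended for patient $i$ after $j$ corrections.

\medskip
Initial Step: Patients $1,\dots,t_1$ receive treatment 1 independently with probability $\pi_i=\pb$.

Estimation Step: Let $I_0=\{1,\dots,m_1\}$. The map
$$\widehat G(v)=\widehat g_{I_0}\bigl(\{t_1\pb+r_1[v'\Phi]_{2\epsilon}\}/n\bigr)$$
is the gradient of a convex function. Let $\widehat v$ minimize that function over $|v|_*\le n$, taking the minimizer of least Euclidean norm, and put $h_0=[\widehat v'\Phi]_{2\epsilon}$. Set $h_{0,i}=\pb$ for $i\le t_1$ and $h_{0,i}=h_0$ for $i>t_1$.

Correction Step: Let $I_j=\{a_j+1,\dots,a_j+m_j\}$, and split the next $m_j$ patients into consecutive sets $I_{j,1},\dots,I_{j,L}$ of equal size. With $\bar h_j=(n-a_j)^{-1}\sum_{i>a_j}h_{j-1,i}$, predict the final imbalance per remaining patient by
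$$y_j=\frac1{r_j}\Bigl\{K\sum_{i\le a_j}W_i\Phi_i+(n-a_j)\,\widehat g_{I_j}(\bar h_j)\Bigr\}.$$
Starting from $v_j^{(0)}=0$, compute
\begin{equation}\label{iter}
v_j^{(s)}=v_j^{(s-1)}+y_j-\widehat H_{I_{j,s}}v_j^{(s-1)},\qquad s=1,\dots,L .
\end{equation}
Set $h_{j,i}=h_{j-1,i}-\one\{i>t_j\}\,\Phi'v_j^{(L)}$.

Allocation Step: For $t_j<i\le t_{j+1}$, patient $i$ receives treatment 1 with probability $\pi_i(Z_i)=[h_{j,i}(Z_i)]_\epsilon$.

Repeated Step: The last two steps are carried out for $j=1,\dots,J$.

\begin{remark}
The $j$th correction uses only patients $1,\dots,t_j-D$, as Assumption 2 requires. No response value is used, and every assignment is randomized. The estimation step solves a balancing equation in the manner of Imai and Ratkovic \cite{ir}. Recursion \eqref{iter} is a Neumann series with a new sample in each factor, as in \cite{abh}. It makes the correction almost exactly unbiased, which matters because small biases add up over many strata. Square-root schedules are familiar from batched bandits \cite{prcs}.
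\end{remark}

\subsection{Asymptotic Properties}

Write $\|f\|^2=\E f(Z)^2$ and $e(f)=\inf_{v\in V}\|f-v\|$. For stratum $l$, with indicator $\one_l$, write $\E_l[\,\cdot\,]=K\E[\one_l(Z)\,\cdot\,]$. The distribution of the patients and the features may change with $n$, while the constants in the following conditions stay fixed.

\begin{condition}
There are $\lambda,\kappa>0$ such that, for all strata $l$ and all unit vectors $u\in\mathbb R^{p_0}$,
$$\lambda\le\E_l(u'\phi)^2\le1,\qquad \E_l\exp\{(u'\phi)^2/\kappa^2\}\le\kappa .$$
\end{condition}

\begin{condition}
$D\le\theta n$ with $\theta<\theta^*$, and $p\log^5n\le n$.
\end{condition}

\begin{theorem}\label{main}
Under Assumptions 1 and 2 and Conditions 1 and 2, there are $C$ and $n_0$, depending only on $(q_0,\nu,\theta,\lambda,\kappa)$, such that for $n\ge n_0$ and every square integrable $f$, Group CBD satisfies
\begin{equation}\label{oracle}
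\E S(f)^2\le C\bigl\{r_J\|f\|^2+n\,e(f)^2+n^2e(f)^2e(\pi^\circ)^2\bigr\}.
\end{equation}
Here $r_1\le n$ and $r_2\le D+(np)^{1/2}\log^2n+1$. The largest allowed $J$ is at most $\log_2\log n+C$, and it gives $r_J\le2D+16p\log^4n$.
\end{theorem}

For $f\in V$ only the first term remains, whatever the missingness mechanism. To see how far this can be improved, call a design \emph{general with backlog $D$} if $X_i$ is any function of all $n$ covariates, an independent random seed, and the statuses and observed responses of patients $1,\dots,i-D-1$.

\begin{theorem}\label{lower}
Let $p\le n$ and $D\le n$. There are $c,C>0$, depending only on $(q_0,\nu)$, such that for every general design with backlog $D$ each of the following holds for some mechanism satisfying Assumption 1.
\begin{itemize}
\item[(i)] Given any $p$-dimensional space $V$, some $f\in V$ with $\|f\|=1$ has $\E S(f)^2\ge c(D+p)$.
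\item[(ii)] Given any integrable $f\ge0$, we have $|\E S(f)|\ge\frac12q_0(D-\theta^*n)\,\E f(Z)$.
\item[(iii)] Given $p$ equally likely strata, some $f$ that is constant and equal to $1$ or $-1$ on each stratum has $\E S(f)\ge n\exp(-Cn/p)$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\mathcal R_n$ be the infimum over general designs of the largest $\E S(f)^2$, taken over all mechanisms and all $f\in V$ with $\|f\|=1$. Under Condition 1, with $p\log^5n\le n$ and $n$ large, the two theorems give
\begin{align*}
c(D+p)\le\mathcal R_n&\le C(D+p\log^4n)&&\text{if }\limsup D/n<\theta^*,\\
cn^2\le\mathcal R_n&\le n^2&&\text{if }\liminf D/n>\theta^* .
\end{align*}
Stratified blocks, minimization and matching use no statuses, so (ii) applies to them with $D=n$. By (iii), the imbalance can be $n^{1-o(1)}$ when $p\log n/n\to\infty$. Hence some logarithmic factor in the restriction on $p$ is necessary.
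\end{remark}

We now turn to inference. Let $\mu_k(z)$ and $\sigma_k^2(z)$ be the mean and variance of $\xi_{i,k}$ given $Z_i=z$ and $R_{i,k}=1$. Put $\delta=\mu_1-\mu_2$ and $\mu=(1-\nu)\mu_1+\nu\mu_2$. Let $\mathcal C_k$ be the set of completers on treatment $k$, let $T_k=|\mathcal C_k|$ and $T=T_1+T_2$, and define
$$\widehat\delta=\frac1{T_1}\sum_{i\in\mathcal C_1}\xi_i-\frac1{T_2}\sum_{i\in\mathcal C_2}\xi_i,\qquad
\bar\delta=\frac1T\sum_{i=1}^nR_i\delta(Z_i),\qquad
s_n^2=\sum_{k=1}^2\frac1{T_k^2}\sum_{i\in\mathcal C_k}\sigma_k^2(Z_i).$$
Responses are missing at random if $R_{i,k}$ and $\xi_{i,k}$ are independent given $Z_i$. In that case $\delta(z)$ is the conditional causal effect, and $\bar\delta$ is its average over the completers.

\begin{condition}
For some $M\ge2$, $\E(\xi_{i,k}^4\mid Z_i,R_{i,k}=1)\le M$ and $\sigma_k^2\ge1/M$ for $k=1,2$.
\end{condition}

\begin{theorem}\label{infer}
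Suppose that Assumptions 1 and 2 and Conditions 1--3 hold, and that Group CBD is used.
\begin{itemize}
\item[(i)] If $\sqrt n\,e(\mu)e(\pi^\circ)=O(1)$, then $\widehat\delta-\bar\delta=O_P(n^{-1/2})$, even with $J=1$.
\item[(ii)] If $D=o(n)$, $J\ge2$, $e(\mu)\to0$ and $\sqrt n\,e(\mu)e(\pi^\circ)\to0$, then
$$(\widehat\delta-\bar\delta)/s_n\xrightarrow{D}\mathrm N(0,1).$$
The ordinary two-sample interval with unpooled variances covers $\bar\delta$ with at least its nominal probability in the limit. If also $e(\pi^\circ)\to0$, then, with $\bar q=q_1q_2/Q$,
\begin{equation}\label{var}
ns_n^2=\frac{\E[\bar q\{\sigma_1^2/\nu+\sigma_2^2/(1-\nu)\}]}{(\E\bar q)^2}+o_P(1).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) applies if either $\mu$ or $\pi^\circ$ lies in $V$, so the unadjusted estimator is doubly robust. In part (ii), the variance explained by the covariates disappears as well. For $\nu=1/2$, a constant effect and a common constant variance $\sigma^2$, the expression in \eqref{var} is $4\sigma^2/\E\bar q$. This equals the efficiency bound $\sigma^2/\E[R\operatorname{Var}(X\mid Z,R=1)]$ of partially linear regression \cite{chamberlain} in an equally randomized trial. Removing the bias by design thus costs no precision relative to the best adjusted analysis of that trial.
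\end{remark}

\section{Applications}

\subsection{The Case of Discrete Covariates}

Suppose that $Z$ takes $K\le n/\log^5n$ values, each with probability between $1/(MK)$ and $M/K$. Take these values as strata and $\phi=M^{-1/2}$. Condition 1 holds and every function lies in $V$. So Theorem \ref{infer} needs no further restriction on the responses or the missing rates.

For marginal balance, take $K=1$ and $\phi(z)=(1,z')'$. By Hoeffding's lemma, Condition 1 holds if the coordinates of $Z$ are independent, centered and bounded by 1, with variances bounded away from zero. If $\mu$ is linear, then $e(\mu)=0$. The bias is then removed for nearly $n/\log^5n$ factors, even when the missing rates depend on all their interactions.

\subsection{The Case of Continuous Covariates}

Let $Z\in[0,1]^d$, $\alpha>0$ and $\beta\ge0$. Let $\mathcal P(\alpha,\beta)$ be the class of distributions that satisfy Assumption 1 and Condition 3, have responses missing at random, have a covariate density between $1/M$ and $M$, and satisfy
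$$\|\mu\|_{C^\alpha}\le M,\qquad\|\pi^\circ\|_{C^\beta}\le M .$$
These are H\"older norms, and $\beta=0$ means that $\pi^\circ$ is merely measurable.

Take as strata $K=\lfloor(n/\log^6n)^{1/d}\rfloor^d$ equal cubes. Let $\phi$ list the monomials of degree at most $\lfloor d/2\rfloor$, in coordinates that map each cube onto $[0,1]^d$, multiplied by $(p_0M)^{-1/2}$. This design does not depend on $\alpha$ or $\beta$.

\begin{theorem}\label{holder}
(i) Let $\alpha+\beta>d/2$ and $D\le\theta n$ with $\theta<\theta^*$. Under Group CBD with $J=1$, $\widehat\delta-\bar\delta=O_P(n^{-1/2})$ uniformly over $\mathcal P(\alpha,\beta)$. If $D=o(n)$ and $J=2$, the normal limit and the coverage in Theorem \ref{infer}(ii) hold uniformly.

(ii) Let $s=\alpha+\beta<d/2$. There is $c>0$ such that, for all large $n$, every general design, even with backlog $0$, and every estimator $\widetilde\delta$ satisfy
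$$\sup_{\mathcal P(\alpha,\beta)}\Prob\bigl(|\widetilde\delta-\bar\delta|\ge cn^{-2s/(d+2s)}\bigr)\ge1/3 .$$
In particular, uniform $\sqrt n$-consistency is impossible.
\end{theorem}

The threshold and the rate in (ii) are those found by Robins et al.\ \cite{rtlv} for independent observations. Our proof adapts their mixture construction to adaptive designs.

\subsection{A Worked Example}

Let $\nu=1/2$, and let half of the patients be frail ($Z=0$) and half robust ($Z=1$). Under either treatment the response is $\mathrm N(Z,1)$. Frail patients on treatment 1 complete with probability $0.6$ and all others with probability $0.9$, independently of the response. Under stratified blocks, $\widehat\delta\to0.9/1.5-0.5=0.1$, so the type I error of the two-sample test tends to one.

Here $\pi^\circ(0)=0.6$ and $\pi^\circ(1)=0.5$, and $q_0=0.6$ gives $\theta^*=0.75$. If the single update comes halfway through the trial, Group CBD then gives treatment 1 to about $70\%$ of the frail patients and $50\%$ of the robust ones, and $\widehat\delta=O_P(n^{-1/2})$. The same rate is attained for any backlog that is a fixed fraction of the trial below three quarters.

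\section{Concluding Remarks}

Delayed information on who has responded is enough to restore covariate balance among the completers. One update removes the bias of the unadjusted comparison. When the backlog is $o(n)$, a second update also removes the variance due to the covariates.

The results have limits. They are asymptotic, and we have not tuned the constants or studied small samples. The balance in Theorem \ref{main} holds under any missingness mechanism satisfying Assumption 1, but the causal reading of $\bar\delta$ needs missingness at random. When the effect varies with the covariates, $\bar\delta$ refers to the completers and not to all randomized patients.

Three questions remain open: (1) the exact logarithmic factor in Theorem \ref{main} and the boundary case $\alpha+\beta=d/2$; (2) targets $\nu$ estimated from the responses, as in ERADE; (3) populations and missing rates that drift during recruitment.

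\section{Appendix}

\subsection{Auxiliary Results}

Throughout, $n$ is large, and $c,C>0$ depend only on the fixed constants. A quantity is \emph{negligible} if its size is at most $Cn^C\exp(-c\log^2n)$. Let $\F_i$ be generated by $(Z_t,X_t,R_t)$ for $t\le i$. Put $\ell=p\log n$, $r_0=n$ and $a_0=0$.

Since $t_1\le(\theta^*-3\eta)n$, we have $r_1\ge3\eta n$. The definitions and Condition 2 then give, for $1\le j\le J$,
\begin{equation}\label{sched}
r_j\ge\ell\log^3n,\qquad r_j^2\ge r_{j-1}\ell\log^3n,\qquad cr_j\le m_j\le n-a_j\le Cr_j .
\end{equation}
Also $a_1=m_1$, and $a_j-(t_{j-1}-D)=r_{j-1}-r_j-2m_j\ge0$ for $j\ge2$. So the plan $(h_{j-1,i})_i$ is $\F_{a_j}$-measurable.

Put $x_j=r_j/(p\log^4n)\ge1$. Either $r_{j+1}=D$, after which no further update is allowed, or $x_{j+1}/4\le(x_j/4)^{1/2}$. Each update at least halves $x_j$, so $J\le\log_2\log n+C$. If $J$ is the largest allowed value, then $r_J<2D$ or $x_J<4x_J^{1/2}$. This proves the statements about the schedule in Theorem \ref{main}.

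Let $\langle f,h\rangle=\E[Qfh]$, with norm $\|\cdot\|_Q$, and let $\Pi$ be the orthogonal projection onto $V$ for this inner product. The norms $\|\cdot\|_Q$ and $\|\cdot\|$ are equivalent, and $\|w'\Phi\|\le|w|_*$. The matrix $H$ is block diagonal with eigenvalues in $[\lambda_0,1]$, where $\lambda_0=\lambda q_0$.

The rule that would offset the initial step exactly is $\pi^\dagger=(n\pi^\circ-t_1\pb)/r_1$. Because $\pi^\circ\ge\theta^*\pb$ and $1-\pi^\circ\ge\theta^*(1-\pb)$, and because $V$ contains the constants,
\begin{equation}\label{dagger}
3\epsilon\le\pi^\dagger\le1-3\epsilon,\qquad e(\pi^\dagger)\le Ce(\pi^\circ).
\end{equation}
Finally, the exponential moment in Condition 1 shows that
\begin{equation}\label{tail}
\max_l\E_l\bigl[(w'\Phi)^2\one\{|w'\Phi|>\epsilon\}\bigr]\ \text{ is negligible whenever }|w|_*\le1/\log n .
\end{equation}

\begin{lemma}\label{conc}
Let $I$ be a fixed set of $N$ consecutive patients. Let $\zeta_i$ be $\F_i$-measurable with $|\zeta_i|\le\epsilon^{-1}(1+|w_i'\Phi_i|)$, where $w_i$ is $\F_{i-1}$-measurable and $|w_i|_*\le1$. For each $A\ge1$, with probability at least $1-n^{-Ap_0}$,
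$$\Bigl|K\sum_{i\in I}\{\zeta_i\Phi_i-\E(\zeta_i\Phi_i\mid\F_{i-1})\}\Bigr|_*\le C_A(\sqrt{N\ell}+\ell).$$
\end{lemma}

\begin{proof}
Fix $l$ and a unit vector $u$, and let $U_i=\zeta_i\one_l(Z_i)u'\phi(Z_i)$. Condition 1 gives $\E_l|u'\phi|^{2j}\le\kappa^{2j+1}j!$. By the Cauchy--Schwarz inequality, $\E(|U_i|^j\mid\F_{i-1})\le j!\,C^j/K$ for $j\ge2$. By Bernstein's inequality for martingales, the centered sum of the $U_i$ exceeds $C(\sqrt{Ny/K}+y)$ in absolute value with probability at most $2e^{-y}$. Take $y=(A+3)p_0\log n$. A union bound over the $K\le n$ strata and a $1/2$-net of the sphere with at most $5^{p_0}$ points finishes the proof.
\end{proof}

\begin{lemma}\label{start}
Let $B_0=\sum_{i\le n}g(h_{0,i})$. With probability at least $1-n^{-7}$,
$$|B_0|_*\le C\sqrt{n\ell},\qquad\|\Pi(h_0-\pi^\dagger)\|\le\frac1{\log n},\qquad\|(1-\Pi)(h_0-\pi^\dagger)\|\le Ce(\pi^\circ)+\frac1n .$$
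\end{lemma}

\begin{proof}
The mean of $\widehat G(v)$ is $G(v)=(r_1/n)K\E[Q([v'\Phi]_{2\epsilon}-\pi^\dagger)\Phi]$. Block $l$ of either map depends only on $v_l$. Take an $n^{-3}$-net of the ball of radius $n$ in $\mathbb R^{p_0}$ with at most $n^{5p_0}$ points, and apply Lemma \ref{conc} with $A=13$ at each point. With probability at least $1-n^{-8}$ we have $\max_i|\phi(Z_i)|^2\le Cp_0\log n$, and then the blocks of both maps are $C\ell$-Lipschitz. So, with probability at least $1-n^{-7}$,
\begin{equation}\label{unif}
\sup_{|v|_*\le n}|\widehat G(v)-G(v)|_*\le C\sqrt{\ell/n}\le C/\log^2n .
\end{equation}

By \eqref{dagger}, $([nx]_{2\epsilon}-\pi^\dagger)x\ge\epsilon|x|-2/n$ for all real $x$. For a unit vector $u$, H\"older's inequality gives $\E_l|u'\phi|\ge\{\E_l(u'\phi)^2\}^{3/2}\{\E_l(u'\phi)^4\}^{-1/2}\ge c$. Hence $u'G(v)_l\ge c$ when $v_l=nu$, and $u'\widehat G(v)_l>0$ by \eqref{unif}. So no block of the minimizer lies on the boundary, and $\widehat G(\widehat v)=0$. Since $B_0=nG(\widehat v)$, the first bound follows.

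Next, $\zeta:=\Pi(h_0-\pi^\dagger)=w'\Phi$ with $w=H^{-1}B_0/r_1$. Thus $|w|_*\le1/\log n$, which is the second bound.

Put $\Delta=h_0-\pi^\dagger-\zeta$ and $\gamma=\widehat v'\Phi-h_0$. As $\Delta$ is orthogonal to $V$,
$$\|\Delta\|_Q^2=-\langle\Delta,\gamma\rangle-\langle\Delta,(1-\Pi)\pi^\dagger\rangle .$$
Where $\gamma>0$ we have $h_0=1-2\epsilon$, so $\Delta\ge\epsilon-\zeta$. Where $\gamma<0$ we have $\Delta\le-\epsilon-\zeta$. Hence $-\Delta\gamma\le|\gamma||\zeta|\one\{|\zeta|>\epsilon\}$ everywhere. The expectation of the right side is negligible, by \eqref{tail} and $\|\gamma\|\le n+1$. Therefore $\|\Delta\|_Q^2\le\|\Delta\|_Q\,e(\pi^\dagger)$ plus a negligible term, and \eqref{dagger} gives the third bound.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Step 1: identities.} The imbalance to be expected after the $j$th correction is
$$B_j=K\sum_{i\le a_j}W_i\Phi_i+\sum_{i>a_j}g(h_{j,i}).$$
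For $j=0$ this is the $B_0$ of Lemma \ref{start}. For $j\ge1$ let
$$E_j=(n-a_j)\{\widehat g_{I_j}(\bar h_j)-g(\bar h_j)\},\qquad N_{j,s}=(\widehat H_{I_{j,s}}-H)v_j^{(s-1)} .$$
The definition of $y_j$, the relation $g(h-v'\Phi)=g(h)-Hv$ and recursion \eqref{iter} give, in turn,
\begin{align}
r_jy_j&=B_{j-1}+\sum_{a_{j-1}<i\le a_j}\{KW_i\Phi_i-g(h_{j-1,i})\}+E_j,\label{id1}\\
B_j&=r_j(y_j-Hv_j^{(L)})-E_j,\label{id2}\\
y_j-Hv_j^{(L)}&=(\mathrm I-H)^Ly_j+\sum_{s=1}^L(\mathrm I-H)^{L-s}HN_{j,s}.\label{id3}
\end{align}

\emph{Step 2: the corrections are small.} Let $\mathcal A_j$ be the event $\sum_{t\le j}|v_t^{(L)}|_*\le1/\log n$, so that $\mathcal A_{j-1}\in\F_{a_j}$. Apply Lemma \ref{conc} with $A=8$ to the variables
$$W_i,\qquad\one_{\mathcal A_{j-1}}\,\omega_i\{\bar h_j(Z_i)-1+X_i\},\qquad\omega_i\Phi_i'v_j^{(s-1)}/|v_j^{(s-1)}|_*,$$
with $0/0=0$. Together with \eqref{sched}, this gives an event $\mathcal G$ of probability at least $1-n^{-6}$ on which Lemma \ref{start} holds and, for all $j$ and $s$,
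\begin{gather}
\Bigl|\sum_{a_{j-1}<i\le a_j}\{KW_i\Phi_i-g(\pi_i)\}\Bigr|_*\le C_0\sqrt{r_{j-1}\ell},\qquad
\one_{\mathcal A_{j-1}}|E_j|_*\le C_0\sqrt{r_j\ell},\label{g1}\\
|N_{j,s}|_*\le C_0\sqrt{L\ell/r_j}\;|v_j^{(s-1)}|_* .\label{g2}
\end{gather}
Enlarge $C_0$ so that $|B_0|_*\le C_0\sqrt{n\ell}$ on $\mathcal G$. We show by induction that, on $\mathcal G$, the event $\mathcal A_j$ occurs and $|B_j|_*\le(C_0+1)\sqrt{r_j\ell}$.

Assume this up to $j-1$. For $i\le t_j$ we have $\pi_i=[h_{j-1,i}]_\epsilon$, where $h_{j-1,i}=h_{0,i}-w'\Phi$ with $|w|_*\le1/\log n$ and $2\epsilon\le h_{0,i}\le1-2\epsilon$. Hence
\begin{equation}\label{clip}
|\pi_i-h_{j-1,i}|\le|w'\Phi|\one\{|w'\Phi|>\epsilon\},
\end{equation}
and $g(\pi_i)-g(h_{j-1,i})$ is negligible by \eqref{tail}. Now \eqref{id1}, \eqref{g1} and \eqref{sched} give
$$|y_j|_*\le C\sqrt{r_{j-1}\ell}/r_j\le C\log^{-3/2}n .$$
The factor $C_0\sqrt{L\ell/r_j}$ in \eqref{g2} is $O(\log^{-1/2}n)$, and so is at most $\lambda_0/2$. Then \eqref{iter} gives $|v_j^{(s)}|_*\le(1-\lambda_0/2)|v_j^{(s-1)}|_*+|y_j|_*$, and therefore
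\begin{equation}\label{small}
\max_s|v_j^{(s)}|_*\le C\log^{-3/2}n .
\end{equation}
The constant does not depend on $j$, and $J=O(\log\log n)$, so $\mathcal A_j$ occurs. By \eqref{id3}, \eqref{g2} and \eqref{small},
$$r_j|y_j-Hv_j^{(L)}|_*\le n(1-\lambda_0)^L+C\sqrt{Lr_j\ell}\,\log^{-3/2}n\le\sqrt{r_j\ell}.$$
With \eqref{id2} and \eqref{g1}, this completes the induction. As in \eqref{clip}, $\pi_i-h_{J,i}$ has negligible norm on $\mathcal G$ for every $i$.

\emph{Step 3: functions in $V$.} Let $f=u'\Phi$, so that $|u|^2\le K\|f\|^2/\lambda$. Put $u_s=H(\mathrm I-H)^{L-s}u$. By the definition of $B_J$, \eqref{id2} and \eqref{id3}, on $\mathcal G$,
$$KS(f)=\sum_{i>a_J}u'\{KW_i\Phi_i-g(\pi_i)\}-\one_{\mathcal A_{J-1}}u'E_J+r_J\sum_{s=1}^L\one\Bigl\{|v_J^{(s-1)}|_*\le\frac1{\log n}\Bigr\}u_s'N_{J,s},$$
up to $|u|$ times a negligible term. The indicators equal one on $\mathcal G$ and are predictable. So each of the three terms is a sum of martingale differences on the whole probability space.

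For fixed $u$ and $w$, Condition 1 gives
$$\E(u'\Phi)^2\le|u|^2/K,\qquad\E[(u'\Phi)^2(w'\Phi)^2]\le C|u|^2|w|_*^2/K .$$
Since $\omega_i\le1/\epsilon$, the second moments of the three terms are at most
$$(n-a_J)K|u|^2,\qquad C\frac{(n-a_J)^2}{m_J}K|u|^2,\qquad C\frac{r_J^2L}{m_J\log^2n}K\sum_s|u_s|^2 .$$
We have $|u_s|\le(1-\lambda_0)^{L-s}|u|$, so by \eqref{sched} each is at most $Cr_JK|u|^2$. Hence $\E[S(f)^2\one_{\mathcal G}]\le Cr_J\|f\|^2$.

Moreover $|S(f)|\le\sum_i|f(Z_i)|$ and $\E f^4\le CK\|f\|^4$. By the Cauchy--Schwarz inequality, $\E[S(f)^2\one_{\mathcal G^c}]\le Cn^2K^{1/2}n^{-3}\|f\|^2\le C\|f\|^2$.

\emph{Step 4: general functions.} Write $f=\Pi f+f^\perp$. Step 3 applies to $\Pi f$, and $\|f^\perp\|\le Ce(f)$. The sum $S(f^\perp)$ is a martingale with second moment at most $n\|f^\perp\|^2$, plus the drift $\sum_i\langle\pi_i-\pi^\circ,f^\perp\rangle$. The drift never exceeds $n\|f^\perp\|$ in absolute value, which controls it on $\mathcal G^c$.

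On $\mathcal G$, replace $\pi_i$ by $h_{J,i}$, at a cost of $\|f^\perp\|$ times a negligible term. Since $h_{J,i}-h_{0,i}\in V$, the drift becomes
$$\langle t_1\pb+r_1h_0-n\pi^\circ,f^\perp\rangle=r_1\langle(1-\Pi)(h_0-\pi^\dagger),f^\perp\rangle .$$
By Lemma \ref{start}, its absolute value is at most $C\{ne(\pi^\circ)+1\}e(f)$. This proves \eqref{oracle}.\qed

\subsection{Proof of Theorem \ref{lower}}

In all three parts the statuses are taken to be independent of the responses given the covariates.

(i) Let $R_{i,1}=R_{i,2}$ be Bernoulli with mean $q=(1+q_0)/2$, independent of everything else. Put $c_0=q(1-q)\min(\nu,1-\nu)^2$. No assignment depends on the last $D$ statuses. Conditioning on all other variables gives $\E S(f)^2\ge c_0D\|f\|^2$ for every $f$.

Let $F=(f_1,\dots,f_p)'$ be an orthonormal basis of $V$, and let $\mathbf S=\sum_iW_iF(Z_i)$. Let $F_i^\perp$ be the component of $F(Z_i)$ orthogonal to $F(Z_{i+1}),\dots,F(Z_n)$. These components are mutually orthogonal. Since $\E FF'=\mathrm I$, we have $\E|F_i^\perp|^2\ge p-(n-i)$.

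When $F_i^\perp\ne0$, the coordinate of $\mathbf S$ in its direction is $W_i|F_i^\perp|$ plus a function of the covariates and $W_1,\dots,W_{i-1}$. Given these variables and $X_i$, it has variance at least $c_0|F_i^\perp|^2$. So
$$\sum_{j=1}^p\E S(f_j)^2=\E|\mathbf S|^2\ge c_0\,p(p+1)/2 .$$
Some $f_j$ therefore has $\E S(f_j)^2\ge c_0\max(p/2,D)$.

(ii) Consider the constant mechanisms $(q_1,q_2)=(1,q_0)$ and $(q_0,1)$. Under each,
$$\E S(f)=Q\Bigl\{\E\sum_iX_if(Z_i)-n\pi^\circ\E f\Bigr\}.$$
The covariates and the first $D$ assignments have the same joint law under both. So the two values of $\E\sum_iX_if(Z_i)$ differ by at most $(n-D)\E f$. The two values of $n\pi^\circ\E f$ differ by $n(1-\theta^*)\E f$. Since $Q\ge q_0$, the bound holds for one of the two mechanisms.

(iii) We use the polynomial form of the bias, as is done for entropy estimation in \cite{paninski}. Let $\Lambda=n/p\ge1$, and let $m$ be an integer chosen below. Put $q_2=1$, and put $q_1=x_l$ on stratum $l$. The $x_l$ are independent and uniform on a grid of $m+1$ equally spaced points from $q_0$ to $1$. Let $N$ be the number of patients in stratum $l$, and $N_1$ the number of them on treatment 1. Define
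$$b_l(x)=\E[S(\one_l)\mid x_l=x],\qquad\widetilde b_l(x)=\E[S(\one_l)\one\{N\le m\}\mid x_l=x].$$

On $\{N\le m\}$ the likelihood has at most $m$ factors $x$ or $1-x$. So $\widetilde b_l$ and $A(x)=\E[N_1\one\{N\le m\}\mid x_l=x]$ are polynomials of degree at most $m$ in $x\in[0,1]$. With $\Lambda'=\E[N\one\{N\le m\}]$,
$$\widetilde b_l(x)=\{(1-\nu)x+\nu\}A(x)-\nu\Lambda' .$$
Thus, whatever the design, the polynomial $\widetilde b_l$ equals $-\nu\Lambda'$ at $x_*=-\nu/(1-\nu)$.

Because $j!\,(m-j)!\ge(m/2e)^m$, the Lagrange polynomials of the grid are bounded at $x_*$ by $\Gamma^m$, where $\Gamma=2e(1-x_*)/(1-q_0)$. Interpolation gives $\nu\Lambda'\le(2\Gamma)^m\E|\widetilde b_l(x_l)|$. Take $m=\lceil8e\Gamma\Lambda/\nu\rceil$. Then, on the grid,
$$|b_l-\widetilde b_l|\le\E[N\one\{N>m\}]\le\Lambda(e\Lambda/m)^m\le\tfrac14\nu\Lambda(2\Gamma)^{-m}.$$
So $\Lambda'\ge\Lambda/2$ and $\E|b_l(x_l)|\ge\frac14\nu\Lambda(2\Gamma)^{-m}$.

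Let $f$ equal the sign of $b_l(x_l)$ on stratum $l$, with the sign of zero taken as $1$. The average of $\E S(f)$ over $(x_l)$ is $\sum_l\E|b_l(x_l)|\ge ne^{-C\Lambda}$. Some choice of $(x_l)$ attains this bound.\qed

\subsection{Proof of Theorem \ref{infer}}

With probability tending to one, $T\ge q_0n/2$. Let $\widehat\nu=T_1/T$, so that $\widehat\nu-\nu=S(1)/T$. For $i\in\mathcal C_k$ put $\varepsilon_i=\xi_i-\mu_k(Z_i)$, and put $\varepsilon_i=0$ for the other patients. We have the identities
$$\widehat\delta=\frac{\sum_iR_i(X_i-\widehat\nu)\xi_i}{T\widehat\nu(1-\widehat\nu)},\qquad
(X-\nu)\{X\mu_1+(1-X)\mu_2\}=(X-\nu)\mu+\nu(1-\nu)\delta .$$
Since $\sum_iR_i|\xi_i|=O_P(n)$ and $S(1)=O_P(\sqrt n)$, they give
\begin{equation}\label{expand}
\widehat\delta-\bar\delta=\frac{\sum_iW_i\varepsilon_i+S(\mu)}{\nu(1-\nu)T}+O_P\bigl(|S(1)|/n\bigr).
\end{equation}
The design uses no response values. So, given $\F_n$, the $\varepsilon_i$ are independent and centered, with bounded fourth moments. Part (i) follows from \eqref{expand} and \eqref{oracle}.

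In part (ii), $r_J\le r_2=o(n)$, so $S(1)$ and $S(\mu)$ are $o_P(\sqrt n)$. The conditional variance of $\sum_iW_i\varepsilon_i/\{\nu(1-\nu)T\}$ is $s_n^2\{1+o_P(1)\}$, and $c\le ns_n^2\le C$ with probability tending to one. Lyapunov's theorem, applied given $\F_n$, yields the normal limit.

By Chebyshev's inequality, the sample variance in arm $k$ is $T_k^{-1}\sum_{\mathcal C_k}\sigma_k^2(Z_i)$, plus the sample variance of the $\mu_k(Z_i)$, plus $o_P(1)$. So the usual squared standard error is at least $s_n^2-o_P(1/n)$, and the interval is conservative, as in \cite{syz}.

Finally, let $\bar\pi_n=n^{-1}\sum_i\pi_i$. On $\mathcal G$, Lemma \ref{start} and Step 2 give $\|\bar\pi_n-\pi^\circ\|\le Ce(\pi^\circ)+o(1)$. Also $\pi^\circ q_1=\nu\bar q$ and $(1-\pi^\circ)q_2=(1-\nu)\bar q$. If $e(\pi^\circ)\to0$, the martingale law of large numbers gives, for uniformly bounded $f$,
$$\frac1n\sum_{\mathcal C_1}f(Z_i)=\nu\E[\bar qf]+o_P(1),\qquad\frac1n\sum_{\mathcal C_2}f(Z_i)=(1-\nu)\E[\bar qf]+o_P(1).$$
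Taking $f=1$ and $f=\sigma_k^2$ proves \eqref{var}.\qed

\subsection{Proof of Theorem \ref{holder}}

(i) The features are bounded, and their Gram matrix on the unit cube is fixed and positive definite. So the bounds on the density imply Condition 1. Condition 2 holds for large $n$. Let $\alpha'$ and $\beta'$ be $\alpha$ and $\beta$ truncated at $\lfloor d/2\rfloor+1$, so that $\alpha'+\beta'>d/2$. Taylor's theorem gives $e(\mu)\le CK^{-\alpha'/d}$ and $e(\pi^\circ)\le CK^{-\beta'/d}$. Hence $e(\mu)\to0$ and $\sqrt n\,e(\mu)e(\pi^\circ)\to0$. Theorem \ref{infer} applies along every sequence of distributions in the class, which gives the uniform statements.

(ii) Let $Z$ be uniform, and divide $[0,1]^d$ into $K_1=\lceil n^{2/(d+2s)}\rceil^d\ge n$ equal cubes. Fix a nonzero smooth function with values in $[0,1]$ and support inside the open unit cube. Let $\psi$ be its rescaled copy on every small cube. Put $a=c_1K_1^{-\alpha/d}$, $b=c_1K_1^{-\beta/d}$ and $q=(1+q_0)/2$, where $c_1$ is small.

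Code the treatment as $A=2X-1$, and attach signs $(\chi,\chi')$ to each cube. Given $Z$ and $A$, let the status and a response $\xi\in\{-1,1\}$ be independent, with
$$\Prob(R=1)=q(1+Ab\chi'\psi),\qquad\E\xi=a\chi\psi+hAab\psi^2,\qquad h\in\{0,1\}.$$
For small $c_1$, all these distributions belong to $\mathcal P(\alpha,\beta)$. We compare two mixtures, both with uniform signs that are independent across cubes. Under $\Prob_0$, $h=0$ and $\chi'=\chi$. Under $\Prob_1$, $h=1$ and $\chi,\chi'$ are independent.

Consider the first $N$ patients of one cube, with given covariates and treatments. Relative to the case $a=b=0$, the likelihood of their outcomes is $F_h(\chi)U(\chi')$, where
$$F_h(\chi)=\prod_{i:R_i=1}\{1+\xi_i(a\chi\psi_i+hA_iab\psi_i^2)\},\qquad U(\chi')=\prod_i(1+\gamma_ib\chi').$$
Here $\psi_i=\psi(Z_i)$, with $\gamma_i=A_i\psi_i$ if $R_i=1$ and $\gamma_i=-qA_i\psi_i/(1-q)$ otherwise. All factors lie in $[1/2,3/2]$ for small $c_1$. Let $\mathcal L_{h,N}$ be the average of the likelihood over the signs. Direct calculation gives $\mathcal L_{0,1}=\mathcal L_{1,1}$.

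Write $F^\pm=\{F(1)\pm F(-1)\}/2$. Then
$$\mathcal L_{0,N}=F_0^+U^++F_0^-U^-,\qquad\mathcal L_{1,N}=F_1^+U^+ .$$
Since $F^-/F^+=\tanh[\frac12\log\{F(1)/F(-1)\}]$, we have $|F_0^-/F_0^+|\le CNa$ and $|U^-/U^+|\le CNb$. Also $|\log(F_1^+/F_0^+)|\le CNab$. So $|\log(\mathcal L_{0,N}/\mathcal L_{1,N})|\le CN^2ab$ when $N^2ab$ is below a small constant. Otherwise we use the trivial bound $CN$. In both cases,
$$|\log(\mathcal L_{0,N}/\mathcal L_{1,N})|\le CN^3ab .$$

The design contributes the same factors to every likelihood, and the cubes have independent priors. Condition on all covariates, the seed and the past. The predictive probabilities of the outcome of the $N$th patient of a cube then have ratio $(\mathcal L_{0,N}/\mathcal L_{0,N-1})/(\mathcal L_{1,N}/\mathcal L_{1,N-1})$. Its logarithm is zero for $N=1$, and at most $CN^3ab$ in absolute value for $N\ge2$. By Hoeffding's lemma, a log-likelihood ratio bounded by $x$ gives a Kullback--Leibler divergence of at most $x^2/2$. With $N_*$ binomial with parameters $n$ and $1/K_1$, the chain rule gives
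$$\mathrm{KL}(\Prob_0,\Prob_1)\le Ca^2b^2K_1\,\E[N_*^7\one\{N_*\ge2\}]\le Ca^2b^2n^2/K_1\le Cc_1^4 .$$
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$.

Let $\rho=\frac12q_0ab\,\E\psi^2$, so that $\rho\ge cn^{-2s/(d+2s)}$. Under $\Prob_0$, $\bar\delta=0$. Under $\Prob_1$, $\bar\delta\ge2ab\,n^{-1}\sum_iR_i\psi_i^2$. Each $R_i$ has conditional mean at least $q_0$, so $\bar\delta\ge2\rho$ with probability $1-O(1/n)$, uniformly over designs. For any estimator,
$$\Prob_0(|\widetilde\delta|\ge\rho)+\Prob_1(|\widetilde\delta|<\rho)\ge3/4 .$$
So $|\widetilde\delta-\bar\delta|\ge\rho$ has probability at least $3/8-O(1/n)$ under one of the mixtures, and hence under one of its components.\qed

\end{document}
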